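# Local Pan-Privacy and the Impossibility of Gate-by-Gate Fully Homomorphic Encryption in Generic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Local pan-privacy, introduced by Feldman, McMillan, Rothblum and Talwar, asks that a device collecting telemetry reveal little to an intruder who reads its memory. Fully homomorphic encryption (FHE) provides it for every streaming algorithm, and ElGamal encryption suffices for counts and histograms. We show that generic groups do not suffice in general. We work in Shoup's model with prime order, sparse labels, multilinear maps of any constant degree $\kappa$, and no other hardness assumption.

Consider counting the devices whose first event, one of $N$ possibilities, recurs within $N$ steps. Without pan-privacy this takes $O(\log N)$ bits of memory. For parameters polynomial in the security parameter, we prove that matching the accuracy of randomized response takes $\Omega(N^{1/(\kappa+2)})$ bits, even against a single intrusion.

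The same proof determines the power of these groups for homomorphic encryption that evaluates gate by gate on compact ciphertexts: $\kappa$-linear maps give degree $\kappa$ and cannot give degree $\kappa+1$. In particular, neither generic groups nor generic pairings yield gate-by-gate FHE, even leveled.

## 1 Introduction

A device that takes part in federated analytics accumulates information about its use before it sends a report. If the device is shared, the next user may be able to read that information. Feldman, McMillan, Rothblum and Talwar [FMRT25] formalized protection against such a user as *local pan-privacy*. Their algorithms keep the device's state encrypted under the server's key. For counts and histograms they need only rerandomizable encryption, such as ElGamal.

They observe that FHE [Gen09] would handle every task, but they set it aside as too costly and leave other tasks open. We study whether the inexpensive group-based tools can always take its place.

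Our test case is a small variation on counting. Each of $n$ devices sees $T$ events from a set of $d$ identifiers. The task CountRepeat is to count the devices on which the first identifier occurs again. For example, the first event may be a click on an advertisement for a site, and the later events may be purchases. A device can solve this by storing one identifier and one bit. Randomized response on that bit then gives error $O(\sqrt n)$.

We study this task in Shoup's generic group model [Sho97], extended with multilinear maps of constant degree $\kappa$. Ordinary groups have $\kappa=1$ and pairing groups have $\kappa=2$. Group elements are bit strings, which an algorithm may hash, encrypt, or use as exponents. The groups have prime order, their labels are sparse, and they are the only source of hardness. All parameters are polynomial in the security parameter $\lambda$.

**Theorem 1** (Informal version of Theorem 3.2). *In a generic $\kappa$-linear group, a locally pan-private algorithm for CountRepeat with error $O(\sqrt n)$, for large $n$, needs $\Omega(\min\{d,T\}^{1/(\kappa+2)})$ bits of memory per device. This holds even if the intruder looks only once and the server can compute discrete logarithms.*

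Making a streaming algorithm locally pan-private with generic groups can thus increase its memory exponentially. The formal bound distinguishes memory that is written once from memory that is rewritten. When the rewritten part is small, the dependence on $d$ is tight.

**Theorem 2** (Informal version of Theorem 4.1). *In the symmetric generic $\kappa$-linear group, CountRepeat has a locally pan-private algorithm with error $O(\sqrt n)$ that stores $O(\lambda d^{1/\kappa})$ bits and rewrites only $O(\lambda)$ of them. For $T\ge d$ and large $n$, its memory is optimal among such algorithms up to a factor $O(\lambda^{2/\kappa})$.*

Our main consequence concerns homomorphic encryption itself. ElGamal evaluates polynomials of degree one. The pairing-based scheme of Boneh, Goh and Nissim evaluates polynomials of degree two [BGN05, Fre10]. We show that neither degree can be improved generically.

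**Theorem 3** (Informal version of Theorem 5.1). *In a generic $\kappa$-linear group, no secure encryption scheme can multiply $\kappa+1$ encrypted bits and then add up polynomially many such products, one gate at a time, on ciphertexts of a fixed polynomial size. Hence there is no gate-by-gate FHE in this model, even secret-key and leveled.*

The gate-by-gate interface is the one offered by the standard FHE schemes, and it is the one a streaming device uses. We do not rule out schemes that evaluate a whole circuit at once and have no compact intermediate ciphertexts.

The proof cuts the stream into blocks and asks whether the server can notice a copy of the first event $u$ planted in one block. An intruder can learn all the algebraic relations that the device is likely to encounter. After that, every group element the device computes behaves like a formal polynomial of degree at most $\kappa$ in a few variables. Only a few elements can leave a block through the memory. The effect of a block on the device's later computation is therefore summarized by a short message, formed with little knowledge of $u$. If the block is long, this message cannot tell whether $u$ occurred in it.

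The main difficulty is that the server can recompute elements that the block used but never stored. Hashed ElGamal is decrypted in this way. A small memory must forget a typical block, but the planted block is exactly the one an algorithm would try to remember.

We handle this by rerunning the rest of the stream several times. If the server recomputes an element particular to the block, then different reruns lead it to a common query. Without a plant, such overlaps are rare, because the block is forgotten. Overlaps can be detected from the short message, so they remain rare with a plant.

### 1.1 Related Work

Pan-privacy is due to Dwork et al. [DNP+10]. For its local version, [FMRT25] prove an information-theoretic lower bound on the error and show that public-key encryption is necessary. Those results do not limit the memory of cryptographic algorithms. Epasto, Lyu and Manurangsi [ELM26] prove space lower bounds for user-level private streaming, where privacy concerns the output. CountRepeat is a simple form of private stream searching [OS05].

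The closest earlier lower bounds are those of Ostrovsky and Skeith [OS08]. They bound the communication of protocols that apply algebraic formulas to homomorphic ciphertexts, including formulas of bounded degree. Algebraic models exclude algorithms that work with the bits of a ciphertext. This matters: such algorithms give recursive private information retrieval [KO97], evaluation of branching programs [IP07], and homomorphic secret sharing [BGI16]. Zhandry [Zha22] shows more generally that impossibility results can fail once bit representations are available. To our knowledge, Theorem 3 is the first impossibility result for multi-hop FHE in Shoup's model.

Catalano and Fiore [CF15] obtain one multiplication from linearly homomorphic encryption, with ciphertexts that grow under later additions. Theorem 3 shows that some growth is unavoidable in generic pairing-free groups. Higher degrees are possible if one also assumes sparse LPN [CHKV25]. Other known barriers for homomorphic encryption concern reductions [BL13] or quantum attacks [AGKP14].

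Several of our ingredients have precedents. Learning likely queries by simulation goes back to Impagliazzo and Rudich [IR89]. Learning constant-degree relations by a dimension argument appears in impossibility results for obfuscation [Ps16, MMN16]. The fact that a short output forgets a typical input is used in [Rot11, BBD+20]. The encryption scheme in Section 4 is the known tensor construction [BGN05, Fre10, EHK+13].

**Organization:** Section 2 defines the model, and Section 3 proves the lower bound. Section 4 gives the algorithm. Section 5 treats homomorphic encryption, and Section 6 lists open problems.

## 2 Definitions and Preliminaries

Throughout, $p$ is a $\lambda$-bit prime and $\mathrm{negl}$ denotes a negligible function of $\lambda$. Algorithms may be non-uniform.

**Definition 2.1** (Generic $\kappa$-linear group). Fix a finite set $\Gamma$ of groups, each with a level $\mathrm{lev}(g)\in\{1,\dots,\kappa\}$. Fix a set of pairings $(g,g')\mapsto g''$, each satisfying $\mathrm{lev}(g)+\mathrm{lev}(g')\le\mathrm{lev}(g'')$.

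A *point* is a pair $(g,z)\in\Gamma\times\mathbb F_p$. Let $\sigma$ be a uniformly random injection from points to strings of length $2\lambda+\lceil\log_2|\Gamma|\rceil$. The string $\sigma(g,z)$ is the *label* of the point.

A *public* algorithm can make three kinds of queries:

- Given $(g,z)$, obtain $\sigma(g,z)$.
- Given $\sigma(g,z)$, $\sigma(g,z')$ and scalars $c,c'$, obtain $\sigma(g,cz+c'z')$.
- Given $\sigma(g,z)$, $\sigma(g',z')$ and a pairing, obtain $\sigma(g'',zz')$.

The answer also states whether each submitted string is a label, and of which group.

A *privileged* algorithm queries $\sigma$ on points and $\sigma^{-1}$ on strings, receiving $\bot$ for a non-label. It can simulate any public algorithm. An algorithm is *efficient* if it makes $\mathrm{poly}(\lambda)$ queries; its other computation is unrestricted. It *touches* a point when it submits or receives the point's label.

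The *symmetric* $\kappa$-linear group has one group at each level and all pairings $(i,j)\mapsto i+j\le\kappa$. Asymmetric pairings are another special case.

**Definition 2.2** (Streaming algorithm). A stream is a sequence $(u,x_1,x_2,\dots)$ over $[d]$. An efficient privileged algorithm $\mathsf{Start}(u)$ performs the setup and handles the first event. It outputs a server key $sk$ and a device memory $(\rho,s_0)$.

Each later event is handled by an efficient public algorithm, which may depend on the time. It reads the memory and the event, uses fresh coins, and replaces the second component of the memory. That component has $W\ge\lambda$ bits, and the whole memory has $S$ bits.

Public keys count toward $S$. An algorithm that rewrites everything has $\rho$ empty and $W=S$. Working space within a single update is not counted.

An *estimation algorithm* for $n$ devices begins with an efficient privileged setup, which produces the server's key and every device's initial memory. The devices then run with independent coins. Each computes a report from its final memory by an efficient public algorithm. An efficient privileged server computes the estimate. For a single device, we regard the setup and the first step together as $\mathsf{Start}$, and we put the entire output of the setup in $sk$.

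**Definition 2.3** (Snapshot privacy). A streaming algorithm is *$\varepsilon$-snapshot private* if, for every efficient public algorithm $\mathcal A$ and all $u,u'$,
$$\Pr[\mathcal A(\rho,s_0)=1\mid u]\le e^\varepsilon\Pr[\mathcal A(\rho,s_0)=1\mid u']+\mathrm{negl}.$$
Probabilities include the choice of $\sigma$.

Computational $\varepsilon$-local pan-privacy [FMRT25] requires this inequality for any two streams, with $\mathcal A$ seeing the whole sequence of memories. It implies snapshot privacy, which is all that our lower bounds use.

**Remark 2.4.** The model does not cover hardness outside the oracle, such as LWE, LPN or factoring. It does not cover constructions that use a circuit for the group operation. Since labels are sparse, it also does not provide hashing into a group with unknown discrete logarithm.

We use two standard facts about mutual information.

- If $X_1,\dots,X_k$ are independent, then $\sum_j I(X_j;Y)\le I(X_1,\dots,X_k;Y)$.
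- Resampling $Y$ from its conditional law given $Z$ changes the law of $(X,Y,Z)$ by at most $\sqrt{I(X;Y\mid Z)}$ in total variation (TV) distance. This follows from the inequalities of Pinsker and Jensen.

**Observation 2.5** (Lazy sampling). Condition on polynomially many queries, their answers, and the points they touched. The rest of $\sigma$ is a uniformly random injection into the strings that have not appeared. So a new string is a label with probability at most $2^{1-\lambda}$, and the label of an untouched point is negligibly close to uniform.

It follows that a short string cannot carry many labels.

**Lemma 2.6.** *Let $\mathcal A$ and $\mathcal B$ be efficient algorithms, where $\mathcal B$ receives the view of $\mathcal A$ and a string $s$ of $k\ge\lambda$ bits. Say that $\mathcal B$ imports a label if it submits the label of a point that neither algorithm has touched before. Except with probability $2^{-\lambda}$ over $\sigma$ and the coins, for all $s$ simultaneously, $\mathcal B$ imports at most $4k/\lambda$ labels.*

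*Proof.* Fix $s$. For large $\lambda$, $\mathcal B$ submits at most $2^{\lambda/2-1}$ strings. By Observation 2.5, it imports $j$ or more labels with probability at most $(2^{\lambda/2-1}2^{1-\lambda})^j=2^{-\lambda j/2}$. For $j>4k/\lambda$ this is at most $2^{-2k}$. Take a union bound over the $2^k$ strings. ∎

## 3 Lower Bound

Consider streams in which $u$ is followed by $K$ blocks of $B$ events each. In the *null* distribution, $u$ and all other events are independent and uniform in $[d]$. The *planted* distribution is the same, except that one of the $KB$ later events, chosen uniformly, is replaced by $u$.

Write $s_t$ for the rewritable memory after block $t$. A *decoder* is an efficient privileged algorithm that receives $(sk,\rho,s_K)$ and outputs a bit.

**Theorem 3.1.** *Let $\varepsilon\ge0$ be a constant and let $d,K,B,S\le\mathrm{poly}(\lambda)$. For every $\varepsilon$-snapshot private streaming algorithm in a generic $\kappa$-linear group, every decoder $\mathsf{Dec}$, and all large enough $\lambda$,*
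$$\Big|\Pr_{\rm planted}[\mathsf{Dec}=1]-\Pr_{\rm null}[\mathsf{Dec}=1]\Big|\le Ce^\varepsilon\left(\sqrt{\frac WK}+\sqrt{\frac{W(S/\lambda)^\kappa}{B}}\right).$$
*The constant $C$ depends only on $\Gamma$ and $\kappa$.*

The bound does not depend on the polynomial number of queries made by the device or the server. In particular, the server may spend much longer decoding than the device spent on the whole stream.

A projection argument, given in Appendix A, turns this into a lower bound for many devices.

**Theorem 3.2.** *Let $\varepsilon\ge0$ be a constant, let $n,d,T,S\le\mathrm{poly}(\lambda)$, and put $N=\min\{d,T\}$. Consider an estimation algorithm for CountRepeat in a generic $\kappa$-linear group in which every device is $\varepsilon$-snapshot private. Suppose that on every input its error is at most $E$ with probability at least $0.9$, where $E\ge\sqrt n$. Then*
$$E=\Omega\left(\min\left\{n,\ \sqrt n\left(\frac{N}{W^2(S/\lambda)^\kappa}\right)^{1/8}\right\}\right).$$
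*In particular, if $E=O(\sqrt n)$ and $n$ is large enough, then $W^2(S/\lambda)^\kappa=\Omega(N)$, and so $S=\Omega(N^{1/(\kappa+2)})$.*

The rest of this section proves Theorem 3.1.

### 3.1 The experiment

Let $Q\le\mathrm{poly}(\lambda)$ bound both the number of queries and the number of touched points in a complete execution, including $\mathsf{Start}$ and $\mathsf{Dec}$. Set
$$h=2KQ,\qquad \theta=\frac1{3KhQ},\qquad J=\frac\lambda\theta,\qquad \nu^*=dK\Big\lceil (J+1)Q+\frac{4S}\lambda+\Big(\frac{5S}\lambda\Big)^\kappa\Big\rceil.$$
The numbers $h$, $J$ and $\nu^*$ are polynomial in $\lambda$.

Fix a block $t$. A *trial* starts from $(\rho,s_{t-1})$ and runs block $t$ once to obtain $s_t$. It then runs $h$ independent *continuations* from $s_t$, each consisting of blocks $t+1,\dots,K$. All its events are uniform, so a trial is an efficient public algorithm.

The experiment has four stages.

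1. **History.** Choose $u$ uniformly. Run $\mathsf{Start}(u)$ and blocks $1,\dots,t-1$ on uniform events. Then perform $J$ independent *rehearsals*. Each runs blocks $t,\dots,K$ from $s_{t-1}$ on uniform events, followed by $\mathsf{Dec}$. Let $\mathcal P$ be the set of points touched in this stage, so $|\mathcal P|\le(J+1)Q$. Let $Z_0$ be the set of queries made by $\mathsf{Dec}$ in the rehearsals.

2. **Learning.** Choose $\nu$ uniformly from $\{0,\dots,\nu^*-1\}$ and run $\nu$ independent trials.

3. **Challenge.** Run one more trial. In the *planted version* of the experiment, replace a uniformly chosen event of its block $t$ by $u$. In the *null version*, change nothing.

4. **Blind decoding.** For each $i\in[h]$, run $\mathsf{Dec}$ with fresh coins on the final memory of the $i$th continuation of the challenge, without access to $\sigma$. Answer its queries from the list of (point, label) pairs touched in Stages 1 and 2 or by that continuation. Answer a query at any other point with a fresh uniform string, and add the pair to this decoder's list. Answer an inverse query at an unlisted string with $\bot$. Let $Z_i$ be the set of its queries.

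Queries in $Z_0,\dots,Z_h$ are points or strings. Let $o$ be the output of the first blind decoder, and define the event
$$\mathsf{Overlap}:\qquad Z_1\cap(Z_2\cup\dots\cup Z_h)\not\subseteq Z_0.$$

The *true decoder* is $\mathsf{Dec}$ run with the oracle $\sigma$ on the final memory of the first continuation. Averaged over $t$, its outputs in the two versions have the distributions compared in Theorem 3.1. We write $\Pr_0$ and $\Pr_1$ for probabilities in the null and planted versions.

### 3.2 Running the challenge formally

During the trials, maintain a *table* of all labels they have touched, together with an ideal $\mathcal I$ of polynomials over $\mathbb F_p$. Each label is listed with its group $g$ and a polynomial $f$ of degree at most $\mathrm{lev}(g)$. Its *name* is $(g,f\bmod\mathcal I)$. Initially the table is empty and $\mathcal I=0$.

Process each query as follows.

- If a submitted label is not in the table, list it with a new variable $Y_j$. Let $y_j$ be its discrete logarithm.
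- Compute the polynomial $f$ of the result, as a constant, a linear combination or a product.
- If the returned label is new, list it with $f$. If it is already listed with $\tilde f$, add $f-\tilde f$ to the generators of $\mathcal I$.

By induction, every listed label equals $\sigma(g,f(y))$, and every member of $\mathcal I$ vanishes at $y=(y_1,y_2,\dots)$. Maintaining the table does not require knowing $y$.

Let $\mathcal E$ consist of $(\rho,s_{t-1})$ and the table and ideal at the end of Stage 2. Let $m$ be the number of variables at that time. An efficient public algorithm can sample $\mathcal E$ from $(\rho,s_0)$, since the rehearsals play no part in it.

The *formal challenge* runs Stage 3 without $\sigma$. Choose a function $R$ from names to strings that agrees with the table and is independent and uniform elsewhere. Keep a list of strings with their names, starting from the table. Declare unlisted strings invalid. Answer each valid operation by computing the name of its result, applying $R$, and appending the answer to the list. If a string is listed under two names, use the first.

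Say that a continuation *borrows* a string if it submits a listed string that is not in the table from Stage 2 and that no continuation of the challenge has yet used or received as a label. Such a string comes from block $t$. Call the formal challenge *regular* if:

- $m\le4S/\lambda$;
- no string is listed under two names; and
- the continuations together borrow at most $4W/\lambda$ strings.

**Lemma 3.3.** *In each version, the real and formal challenges can be coupled, with Stages 1 and 2 shared, so that except with probability $1/K+\mathrm{negl}$ the formal challenge is regular and the two have the same coins, queries, answers and names.*

*Proof.* Begin with the null version. Call a trial *surprising* if it does any of the following:

1. It touches a point of $\mathcal P$ that no earlier trial touched.
2. It introduces a variable.
3. It adds a generator that was not already in $\mathcal I$.

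Imagine running $\nu^*$ trials. Apply Lemma 2.6 with $\mathcal A$ empty and with the string $(\rho,s_{t-1})$. Except with probability $2^{-\lambda}$, the trials introduce at most $4S/\lambda$ variables. The polynomials of degree at most $\kappa$ in these variables form a space of dimension at most $(5S/\lambda)^\kappa$. Each surprise of the third kind increases the dimension of the intersection of $\mathcal I$ with that space.

Hence at most $|\mathcal P|+4S/\lambda+(5S/\lambda)^\kappa$ trials are surprising. The challenge is distributed as a uniformly chosen one of the $\nu^*$ trials. It is therefore surprising with probability at most $1/(dK)+\mathrm{negl}$.

Give the real and formal challenges the same events and coins, and couple them query by query until the first surprise. An unlisted input string is invalid in both. A result with a listed name has the same label in both.

Now consider a result with a new name. Its point is not that of a listed label, since this would enlarge $\mathcal I$. Nor is it an unlisted point of $\mathcal P$. So the point is untouched. By Observation 2.5, its label can be coupled with the fresh value of $R$, up to negligible error.

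When this coupling succeeds, distinct names have distinct labels. A borrowed label is then the label of a point touched neither in Stages 1 and 2 nor earlier by the continuations. Apply Lemma 2.6 with $\mathcal A$ equal to Stages 1 and 2, with $\mathcal B$ equal to the $h$ continuations, and with the string $s_t$. It bounds the number of borrowed labels by $4W/\lambda$.

The total failure probability in the null version is thus $1/(dK)+\mathrm{negl}$. The version planted at position $j$ is the null version conditioned on the $j$th event of the challenge block being $u$. This event has probability exactly $1/d$. Conditioning the coupling on it multiplies the failure probability by at most $d$. ∎

### 3.3 Blind decoders do not see the plant

**Lemma 3.4.** *The laws of $(o,\mathbf 1_{\mathsf{Overlap}})$ in the two versions are within TV distance*
$$\delta:=e^\varepsilon\sqrt{b/B}+2/K+\mathrm{negl},\qquad\text{where } b=O\big(W(S/\lambda)^\kappa\big).$$

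*Proof.* Let $A$ be the full record of Stages 1 and 2, including $u$, $sk$, $y$ and all touched points. Let $V$ be the record of the continuations of the challenge, including their final memories and the names of their labels. Evaluating names at $y$ gives the points that these continuations touch. So Stage 4 is a randomized function of $(A,V)$.

It suffices to compare the laws of $(A,V)$. By Lemma 3.3, at a cost of $2/K+\mathrm{negl}$ we may use the formal challenge and set $V=\bot$ when it is irregular.

Let $\Theta$ consist of $R$ and the events and coins of the continuations. Define a message $M$ as follows. If the formal challenge is irregular, then $M=\bot$. Otherwise, $M$ consists of $s_t$ and, for each borrowed string, its name and the position at which it is first submitted.

A position takes at most $\lambda$ bits. A name is given by a group and at most $(5S/\lambda)^\kappa$ coefficients. Since at most $4W/\lambda$ strings are borrowed, $M$ has at most $2^b$ possible values for some $b=O(W(S/\lambda)^\kappa)$.

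The triple $(\mathcal E,\Theta,M)$ determines $V$. To see this, replay the continuations from $s_t$. Each submitted string has a name from the table, from an earlier step of the replay, or from $M$; otherwise it is invalid. The function $R$ then supplies the answer.

Fix $\mathcal E$. In the null version, the events $x_1,\dots,x_B$ of the challenge block are independent and uniform, and they are independent of $\Theta$. Therefore
$$\sum_{j=1}^B I(x_j;\Theta,M)\le I(x_1,\dots,x_B;M\mid\Theta)\le b.$$
Let $\mu$ be the law of $(\Theta,M)$, and let $\mu_{j,v}$ be its law conditioned on $x_j=v$. Put
$$\Delta(\mathcal E,v)=\frac1B\sum_{j=1}^B\mathrm{TV}(\mu_{j,v},\mu).$$
The information bound gives, for every $\mathcal E$,
$$\frac1d\sum_{v=1}^d\Delta(\mathcal E,v)\le\sqrt{b/B}.\tag{1}$$

Given $A$, the law of $(\Theta,M)$ is $\mu$ in the null version and $\frac1B\sum_j\mu_{j,u}$ in the planted version. The distance we need to bound is therefore at most $\mathbb E\,\Delta(\mathcal E,u)$.

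For fixed $v$, consider the intruder that samples $\mathcal E$ from its snapshot and outputs $1$ with probability $\Delta(\mathcal E,v)$. It is efficient and public. Snapshot privacy gives
$$\mathbb E[\Delta(\mathcal E,v)\mid u=v]\le e^\varepsilon\,\mathbb E[\Delta(\mathcal E,v)\mid u=1]+\mathrm{negl}.$$
The negligible term is uniform in $v$ and $t$, because the intruder is non-uniform. Averaging over $v$ and applying (1) gives $\mathbb E\,\Delta(\mathcal E,u)\le e^\varepsilon\sqrt{b/B}+\mathrm{negl}$. ∎

### 3.4 The true decoder is almost blind

We use the following consequence of Observation 2.5. Suppose the true decoder is run after a collection of computations that includes Stages 1 and 2, the challenge block and the first continuation. Up to negligible error, it can be coupled with the first blind decoder until it queries the point or label of a pair that these computations touched but that is missing from the blind decoder's list.

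We first show that such queries produce overlaps.

**Lemma 3.5.** *In each version,*
$$\big|\Pr[\text{the true decoder outputs }1]-\Pr[o=1]\big|\le\Pr[\mathsf{Overlap}]+1/K+\mathrm{negl}.$$

*Proof.* Take the pairs that are touched by the challenge block but not in Stages 1 and 2. Let $X$ be the set of their points and labels. Then $|X|\le2Q$ and $X\cap Z_0=\emptyset$.

Omit continuations $2,\dots,h$, which affect neither the true decoder nor the first blind decoder, and apply the coupling above. It bounds the left side by $\Pr[Z_1\cap X\ne\emptyset]+\mathrm{negl}$.

Now restore all the continuations. Given $\sigma$, Stages 1 and 2, and the challenge block, the sets $Z_1,\dots,Z_h$ are independent and identically distributed. If $Z_1$ meets $X$ and $\mathsf{Overlap}$ fails, then $Z_1$ contains a member of $X$ that lies in no other $Z_i$. At most $|X|$ of the $h$ sets can have this property. By symmetry, $Z_1$ has it with probability at most $2Q/h=1/K$. ∎

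It remains to show that overlaps are rare in the null version. In an ordinary null execution, let $r_0$ consist of $u$ and the coins of $\mathsf{Start}$. Let $r_t$ consist of the events and coins of block $t$. Define
$$\iota_t=I(r_t;s_K\mid\sigma,r_0,\dots,r_{t-1}).$$
Since $s_K$ has $W$ bits, the chain rule gives
$$\sum_{t=1}^K\iota_t\le W.\tag{2}$$

**Lemma 3.6.** $\Pr_0[\mathsf{Overlap}]\le\sqrt{\iota_t}+1/K+\mathrm{negl}$.

*Proof.* Collect the points and labels touched by the challenge block and by continuations $2,\dots,h$. Add the members of $Z_2,\dots,Z_h$, and then remove the members of $Z_0$. Call the resulting set $F$. It has at most $3hQ$ elements.

Couple the true decoder and the first blind decoder after all of Stage 3. Every touched pair missing from the blind decoder's list has its point and label in $F$. So the two decoders agree until they make a query in $F$, up to negligible error. The event $\mathsf{Overlap}$ implies that the blind decoder makes such a query. Hence
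$$\Pr\nolimits_0[\mathsf{Overlap}]\le\Pr\nolimits_0[\text{the true decoder queries }F]+\mathrm{negl}.$$

Let $G$ consist of $\sigma$, $r_0,\dots,r_{t-1}$, and the randomness of the rehearsals, of Stage 2, and of continuations and blind decoders $2,\dots,h$. Let $r_t$ be the randomness of the challenge block, and let $s_K$ be the final memory of the first continuation.

Then $F$ is a function of $(G,r_t)$. Moreover, $I(r_t;s_K\mid G)=\iota_t$, because the additional randomness in $G$ is independent of the execution leading to $s_K$. At a cost of $\sqrt{\iota_t}$, we may therefore resample $s_K$ given $G$. After resampling, the true decoder is distributed as in a fresh rehearsal, independent of $F$ given $G$.

Call a query *heavy* if, given $\sigma,r_0,\dots,r_{t-1}$, the decoder in a rehearsal makes it with probability at least $\theta$. There are at most $Q/\theta$ heavy queries. They all lie in $Z_0$, except with probability $(Q/\theta)e^{-\theta J}=\mathrm{negl}$. When they do, $F$ contains no heavy query. A fresh rehearsal then queries $F$ with probability at most $\theta|F|\le1/K$. ∎

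*Proof of Theorem 3.1.* Lemma 3.4 gives $\Pr_1[\mathsf{Overlap}]\le\Pr_0[\mathsf{Overlap}]+\delta$. It also bounds the change in $\Pr[o=1]$ by $\delta$. Apply Lemma 3.5 in both versions, and then Lemma 3.6. The true decoder's advantage for block $t$ is at most
$$2\Pr\nolimits_0[\mathsf{Overlap}]+2\delta+\frac2K+\mathrm{negl}\ \le\ 2\sqrt{\iota_t}+2e^\varepsilon\sqrt{\frac bB}+\frac8K+\mathrm{negl}.$$
By (2), the average of $\sqrt{\iota_t}$ over $t$ is at most $\sqrt{W/K}$. The last two terms are $O(\sqrt{W/K})$ for large $\lambda$, since $K$ is polynomial. ∎

## 4 An Algorithm with a Small Rewritable State

We work in the symmetric $\kappa$-linear group. Write $[v]_i$ for the level-$i$ labels of the coordinates of a vector $v$.

We use one known fact [EHK+13]. Let $H$ be a uniform $(\kappa+1)\times\kappa$ matrix over $\mathbb F_p$. Given $[H]_1$, no efficient public algorithm can distinguish $[Hr]_1$, for uniform $r$, from the labels of a uniform vector with non-negligible advantage.

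**Encryption.** The secret key is a uniformly random basis $e_0,e_1,\dots,e_\kappa$ of $\mathbb F_p^{\kappa+1}$. The public key consists of its level-one labels. A *basic ciphertext* of $z$ is
$$\Big[ze_0+\sum_{i\ge1}r_ie_i\Big]_1,\qquad r_i\text{ uniform}.$$
The fact above and a hybrid argument show that polynomially many basic ciphertexts hide their plaintexts.

A *top ciphertext* of $z$ is $[v]_\kappa$, where $v\in(\mathbb F_p^{\kappa+1})^{\otimes\kappa}$ has coefficient $z$ on $e_0^{\otimes\kappa}$ in the tensor basis. It is *fresh* if all other coefficients are independent and uniform. Anyone can generate fresh top ciphertexts from the public key.

The tensor product of $\kappa$ basic ciphertexts can be computed with the pairings, and it is a top ciphertext of the product of their plaintexts. Top ciphertexts can be added and scaled. Adding a fresh encryption of zero makes a top ciphertext fresh. The key holder tests whether $z=0$ by applying the dual basis functional and comparing with $[0]_\kappa$. Both kinds of ciphertext have $O(\lambda)$ bits.

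**The device.** Write each identifier as $\kappa$ digits in base $a=\lceil d^{1/\kappa}\rceil$.

1. On the first event $u$, store in $\rho$ the public key and a basic ciphertext of $\mathbf 1[u_i=j]$ for every position $i$ and digit $j$. Set $s$ to a fresh top ciphertext of zero.
2. On a later event $x$, tensor the $\kappa$ stored ciphertexts selected by the digits of $x$. Add the result to $s$, and add a fresh encryption of zero.
3. To report, multiply $s$ by a uniform nonzero scalar and add a fresh encryption of zero. With probability $2/(e^{\varepsilon_0}+1)$, discard this ciphertext. In that case send a fresh top ciphertext of zero or of a uniform nonzero value, each with probability $1/2$.

**Theorem 4.1.** *Let $\varepsilon_0>0$ be a constant and let $n,d,T\le\mathrm{poly}(\lambda)$. In the symmetric generic $\kappa$-linear group, this algorithm is computationally $0$-locally pan-private, and its report is $\varepsilon_0$-locally differentially private with respect to the server. It estimates CountRepeat with expected error $O(\sqrt n)$, using $W=O(\lambda)$ and $S=O(\lambda d^{1/\kappa})$.*

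*Conversely, if $T\ge d$ and $n$ is large enough, every $O(1)$-snapshot private algorithm with expected error $O(\sqrt n)$ and $W=O(\lambda)$ has $S=\Omega(\lambda^{1-2/\kappa}d^{1/\kappa})$.*

*Proof.* After each update, $s$ is a fresh top ciphertext of the number of repeats so far. This number is less than $p$.

A fresh top ciphertext of $z$ can be computed publicly from a basic ciphertext of $z$: tensor it with copies of $e_0$ and add a fresh encryption of zero. The sequence of memories and the report can therefore be simulated from basic ciphertexts of a list of values. Pan-privacy follows.

The report is a post-processing of $\varepsilon_0$-randomized response applied to the bit "a repeat occurred". The server recovers that response by its zero test. This gives local differential privacy, and the usual debiased sum has variance $O(n)$. The memory bounds are immediate. The converse follows from Markov's inequality and Theorem 3.2. ∎

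## 5 On Building Homomorphic Encryption from Groups

The following definition asks for very little, so that the impossibility result applies widely.

**Definition.** A *gate-by-gate scheme of degree $k$* has efficient privileged algorithms for key generation, bit encryption and decryption. Key generation outputs a secret key and an evaluation key, and encryption may use the secret key. The scheme also has two efficient public algorithms. $\mathsf{Mult}$ takes $k$ ciphertexts produced by encryption, and $\mathsf{Add}$ takes two evaluated ciphertexts. Both may use the evaluation key and the depth of the gate. We require three properties.

- **Security.** For any two lists of bits of the same polynomial length, the evaluation key together with encryptions of the list is indistinguishable to efficient public algorithms.
- **Correctness.** Encrypt polynomially many bits. Evaluate polynomially many degree-$k$ monomials in them using $\mathsf{Mult}$, and combine the results using $\mathsf{Add}$ along a complete binary tree. If the integer sum of the monomials is $0$ or $1$, decryption returns it with probability at least $2/3$.
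- **Compactness.** There is a fixed polynomial $c(\lambda)$ that bounds, for large $\lambda$, the length of the evaluation key and of every ciphertext in such a computation.

Since only the sums $0$ and $1$ matter, $\mathsf{Add}$ may implement XOR, OR or integer addition. No circuit privacy is required.

Any compact FHE scheme that evaluates one gate at a time meets this definition for every constant $k$. So does a leveled scheme of this kind whose keys and ciphertexts have size polynomial in $\lambda$ and the depth. The circuits above have depth $O(\log\lambda)$, so one can fix the depth parameter to be $\lambda$.

**Theorem 5.1.** *For every constant $\kappa$, there is no gate-by-gate scheme of degree $\kappa+1$ in a generic $\kappa$-linear group. In the symmetric generic $\kappa$-linear group, there is one of degree $\kappa$.*

*Proof.* The encryption scheme of Section 4 has degree $\kappa$.

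Suppose a scheme of degree $\kappa+1$ exists, and assume $c=c(\lambda)\ge\lambda$. Set $a=c^{\kappa+5}$ and $d=a^{\kappa+1}$. Write identifiers as $\kappa+1$ digits in base $a$. We build a streaming algorithm.

The algorithm $\mathsf{Start}(u)$ generates keys. It places in $\rho$ the evaluation key and an encryption of $\mathbf 1[u_i=j]$ for every position $i$ and digit $j$. It sets $s_0$ to the all-zero string. Security of the scheme gives $0$-snapshot privacy.

On an event $x$, the device applies $\mathsf{Mult}$ to the $\kappa+1$ ciphertexts selected by the digits of $x$. The corresponding monomial is $\mathbf 1[x=u]$. The device combines these results along a binary tree, keeping at most one pending ciphertext at each height. For streams of polynomial length, it keeps at most $\lambda$ ciphertexts. We may therefore take $W=c^2$ and $S=O(ac)$.

Choose powers of two
$$K=\Theta(c^2),\qquad B=\Theta\big(c^2(ac)^\kappa\big),$$
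with constants large enough that the bound of Theorem 3.1 is at most $1/10$. Then $KB=O(c^{\kappa+4}a^\kappa)=o(d)$.

With probability $1-o(1)$, a null stream has no repeat of $u$, and a planted stream has exactly one. Decrypting the root of the tree therefore distinguishes the two distributions with advantage at least $1/3-o(1)$. This contradicts Theorem 3.1. ∎

For $\kappa=1$, the theorem says that generic pairing-free groups cannot provide the functionality of the Boneh–Goh–Nissim scheme. For $\kappa=2$, it says that generic pairings cannot extend that functionality by one more multiplication.

## 6 Conclusions

ElGamal encryption gives local pan-privacy for counting with a constant number of ciphertexts. We have shown that this economy is lost once the event being counted is determined by an earlier private event. For generic groups of any constant degree, the memory needed for that task is exponential in its non-private memory. The same obstruction determines exactly the degree of gate-by-gate homomorphic encryption in these groups.

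Several questions remain. The most important is whether Theorem 5.1 extends to single-hop schemes, in which only the final ciphertext is compact. Our proof needs a short state at each block boundary, and we have not been able to remove this requirement.

When all memory is rewritable and $T\ge d$, the exponent of $d$ lies between $1/(\kappa+2)$ and $1/\kappa$, and its exact value is open. It would also be useful to treat groups of hidden order, and order-invariant statistics such as the exact maximum of a stream.

## A From One Device to Many

*Proof of Theorem 3.2.* Put $D=(S/\lambda)^\kappa$. If $N\le16W^2D$ or $E>n/56$, there is nothing to prove. Otherwise set
$$K=\Big\lfloor\tfrac12\sqrt{N/D}\Big\rfloor,\qquad B=\Big\lfloor\tfrac12\sqrt{ND}\Big\rfloor.$$

Use the null and planted distributions over $[N-1]$, and pad each stream to length $T$ with the identifier $N$. A null stream has a repeat with probability $\pi\le KB/(N-1)\le1/2$. A decoder can perform the padding steps and compute the report itself. By Theorem 3.1, on each device every decoder has advantage at most
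$$\alpha:=C'(W^2D/N)^{1/4}$$
for a suitable constant $C'$.

**Accuracy forces a large derivative.** For $\beta\in[1/2,3/4]$, let each device independently receive a planted stream with probability $\beta$, and a null stream otherwise. The true count is binomial, with mean $n(\pi+\beta(1-\pi))$ and variance at most $E^2/4$. By Chebyshev's inequality and the accuracy guarantee, the estimate is within $3E$ of this mean with probability at least $0.8$.

The means at $\beta=1/2$ and $\beta=1/2+14E/n$ differ by at least $7E$. Let $\chi$ indicate that the estimate exceeds their midpoint. Its expectation increases by at least $0.6$ over this interval. So there is a $\beta\in[1/2,3/4]$ at which
$$\frac{\partial}{\partial\beta}\mathbb E\chi\ge\frac n{24E}.\tag{3}$$
Fix this $\beta$.

**Projecting onto single reports.** Let $\omega$ be the output of the setup, and define
$$\phi_i=\mathbb E[\chi\mid\sigma,\omega,\text{report }i]-\mathbb E[\chi\mid\sigma,\omega].$$
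Given $(\sigma,\omega)$, the reports are independent. The $\phi_i$ are therefore mutually orthogonal projections of $\chi$, which gives
$$\sum_i\mathbb E\phi_i^2\le\frac14.$$

Write $\mathbb E_1\phi_i$ and $\mathbb E_0\phi_i$ for the expectations when device $i$ is planted and null, respectively. The derivative in (3) equals $\sum_i(\mathbb E_1\phi_i-\mathbb E_0\phi_i)$.

**Bounding each term.** Set $\tau=1/\sqrt{12n\alpha}$, and let $\psi_i$ be $\phi_i$ clipped to $[-\tau,\tau]$. A decoder for device $i$ knows $\omega$. It can estimate both conditional expectations in $\phi_i$ by repeatedly simulating the devices and the server with the same oracle. Polynomially many repetitions give an estimate $\hat\psi_i\in[-\tau,\tau]$ with expected error at most $\tau\alpha/2$.

Let the decoder output $1$ with probability $(1+\hat\psi_i/\tau)/2$. Its advantage is at most $\alpha$, so
$$\mathbb E_1\psi_i-\mathbb E_0\psi_i\le3\tau\alpha.$$

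For the remainder, we have $|\phi_i-\psi_i|\le\phi_i^2/(4\tau)$. Since $\beta$ and $1-\beta$ are at least $1/4$, we also have $\mathbb E_0\phi_i^2+\mathbb E_1\phi_i^2\le4\,\mathbb E\phi_i^2$. Summing over $i$ and using (3),
$$\frac n{24E}\le3\tau n\alpha+\frac1{4\tau}=\sqrt{3n\alpha}.$$
Hence $E=\Omega(\sqrt{n/\alpha})$, which is the claimed bound. ∎
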